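# Matching in Multi-arm Bandit with Collision when Agents Come and Go

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized matching bandits in an open market. Up to $K$ agents compete for $K$ arms with fixed preferences, and agents arrive and leave without notice. They share no clock and observe only their own rewards and collisions. Suppose the population changes in at most $S$ of $T$ rounds, on a schedule fixed in advance. We give an algorithm that, with one parameter tuned from $K$, $S$ and $T$, tracks the agent-optimal stable matching with total regret $O(K\sqrt{ST})$. With a different tuning, it is away from that matching for $O(\sqrt{KST})$ rounds in expectation. Both bounds hold up to an additive $S\cdot\mathrm{poly}(K)\log T/\Delta^2$, where $\Delta$ is the minimal utility gap. We prove that both leading terms are optimal in $K$, $S$ and $T$, even for agents who know all preferences and share a clock.

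## 1 Introduction

Zhang, Wang and Fang [10] showed that competing agents can learn their optimal stable matching with logarithmic regret by communicating through deliberate collisions. Their agents start together and stay forever. On the labor and ridesharing platforms that motivate the model, participants keep entering and leaving, and one departure can change the optimal stable arm of every other agent. So we ask: *what does it cost to keep a decentralized market at its optimal stable matching?*

There are $K\ge2$ arms and $T\ge K$ rounds. Each agent is present during an interval of rounds, and the set $\mathcal M_t$ of agents present in round $t$ has size at most $K$. Each arm $k$ has a fixed strict ranking $\succ_k$ of all agents, which the agents do not know. We say that $i$ *beats* $j$ on $k$ if $i\succ_k j$.

In each round every present agent pulls an arm. The highest-ranked agent $j$ on arm $k$ wins it and gets an independent reward in $[0,1]$ from a fixed distribution with unknown mean $u_{jk}$. The others on that arm collide and get zero. We assume $\Delta=\min_j\min_{k\ne k'}|u_{jk}-u_{jk'}|>0$.

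An agent knows $K$ and $T$, and observes her own reward $R_j(t)$ and collision indicator. She has no identifier and knows neither the round number nor $\mathcal M_t$. The instance, including the presence intervals, is fixed before play. Round $t$ is a *change* if $t=1$ or $\mathcal M_t\ne\mathcal M_{t-1}$. There are at most $S$ changes.

Let $\mu_t$ be the agent-optimal stable matching of $\mathcal M_t$. We use the optimal regret of [10] and the mismatch cost of [3]:

$$Reg(T)=\mathbb E\sum_{t\le T}\sum_{j\in\mathcal M_t}\big(u_{j\mu_t(j)}-R_j(t)\big),\qquad D(T)=\mathbb E\,\#\{t\le T:\text{some }j\text{ does not pull }\mu_t(j)\}.$$

Table 1. Comparison with prior results. Here $t_*$ is the time of the last change and $\Gamma=K\log T/\Delta^2+K^6\log^2K$. The open-market algorithms use no common clock.

| Algorithm | Model | Guarantee |
|---|---|---|
| ML-ETC [10] | $M$ fixed agents | $Reg=O(MK\log T/\Delta^2)$ |
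| SC-DA [3] | open, known utilities, $T$ unknown | $D=O(t_*+K^2\log T)$ |
| SC-PC [3] | open, both sides learn, $T$ unknown | $D=O(t_*+K^4\log T/\Delta^2)$ |
| ML-Watch (ours) | open, tuned for regret | $Reg=O(K\sqrt{ST}+KS\Gamma)$ |
| ML-Watch (ours) | open, tuned for mismatch | $D=O(\sqrt{KST}+S\Gamma)$ |
| Lower bounds (ours) | open, $S\ge2$, $T\ge KS$ | $Reg=\Omega(K\sqrt{ST})$, $D=\Omega(\sqrt{KST})$ |

### 1.1 Our Main Contribution

We determine both minimax rates up to constant factors, when $S$ is known and $T\ge S\Gamma^2$. The hard instances have $\Delta=\Theta(1/K)$.

Even with a common clock, periodically rerunning the Gale–Shapley algorithm (GS) can spend order $K^2$ rounds of the whole market per period. Our algorithm, ML-Watch, instead lets agents monitor each other through deliberate collisions. A check of the entire market takes $O(K)$ rounds and costs $O(K)$ regret *in total*. Three ideas make this possible.

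1. We refine the layers of [10] into *cells*, whose members can communicate using only the arms they hold. This gives fewer than $K$ links, which carry an alarm to everyone affected by a departure.
2. Clocks are aligned by an isolated collision. No superposition of ordinary actions can imitate this signal.
3. A change can corrupt the links while they are being built. We arrange that lasting corruption requires many changes, and those changes pay for a rare random restart.

The factor $\sqrt K$ in the mismatch cost comes from the communication graph of [10]. In some markets, news of a departure advances by only one agent per mismatched round.

### 1.2 Related Work

Liu, Mania and Jordan [8] initiated the regret analysis of matching bandits. For a fixed population, logarithmic optimal regret was obtained in [10], and by Kong and Li [7] when winners are public. Communication by collision goes back to multi-player bandits [2]. From [10] we take the communication graph, its top layer, and the procedures for learning ranks and sending bits.

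The closest work is by Chen, Gao and Zhang [3], who study the same open market. They improve an earlier bound of order $T^{1-1/K}(\log T)^{2/K}$, reported in their Section 1.2, to the bounds in Table 1. These are better than ours if all changes occur early, but linear in $T$ if one occurs late. Their protocols do not need $T$ or $S$, and one lets the arms learn as well. We borrow their idea of queueing on one arm and handing a signal down its ranking. Our regret lower bound builds on their two-agent departure example.

For arms without preferences, Rosenski, Shamir and Szlak [9] handle arrivals and departures by periodic restarts with a common clock. The trade-off between probing and detection delay is familiar from switching bandits [6]. Checking a stored solution locally is a standard idea in self-stabilization [1]. Ghosh et al. [5] study matching markets with drifting utilities.

## 2 The ML-Watch Algorithm

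### 2.1 Brief Introduction

The algorithm uses a block length $B=\Theta(K^3\log K)$, with $B\ge100K$, and a period length $L\ge4B$. Only $L$ is tuned.

Each period has three phases. In the *synchronization* phase, agents align their clocks. In the *check* phase, they decide who must reconsider her arm. Those agents run the *planning* phase, while the others stay on their stored arms.

An agent's *home arm* is her stored arm, except that it is arm 2 if she stores arm 1 or stores nothing. A *beat* is two rounds in which an agent repeats one action.

---
**Algorithm 1** ML-Watch (one agent)

1. Pull arm 1 until a period starts (Section 2.3). That round has local time $s=0$.
2. For $1\le s\le8K$, pull the home arm, except for a *pulse* on arm 1 at $s=7$.
3. For $8K<s\le32K$, run the check phase (Section 2.4).
4. If not alarmed, pull the home arm until $s=58K$, then the stored arm until $s=L-3$.
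5. If alarmed, run the planning phase until $s=L-3$ (Section 2.5).
6. Return to line 1.
---

Whatever feedback an agent receives, two properties will hold by construction.

- **(A1)** She pulls arm 1 at least once in any $L$ consecutive rounds.
- **(A2)** Apart from pulses, her pulls of arm 1 come in runs of length at least two.

### 2.2 Communication Structure

For agents $A$ and arms $X$ with $|A|\le|X|$, let $\mathrm{opt}(A,X)$ be the agent-optimal stable matching. GS computes it under any order of proposals, and an arm that has received a proposal stays held [4].

**Lemma 1.** *Let $C\subseteq A$, and let $Y$ be the set of arms used by $\mathrm{opt}(C,X)$. Suppose that either*

*(a) each agent of $C$ beats all of $A\setminus C$ on her arm in $\mathrm{opt}(C,X)$, or*

*(b) each agent of $C$ beats all of $A\setminus C$ on every arm used by $\mathrm{opt}(A,X)$.*

*Then $\mathrm{opt}(A,X)=\mathrm{opt}(C,X)\cup\mathrm{opt}(A\setminus C,X\setminus Y)$.*

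*Proof.* Let $C$ propose first. Under (a), every later proposal to $Y$ is rejected, which gives the claim. The arms in $Y$ always stay held, so (b) implies (a). □

The communication graph $G(A,X)$ has an edge $i\to j$ if $i$ beats $j$ on some arm of $X$. Any two agents are joined by an edge, so there is a unique strongly connected component with no incoming edge. We call it the *top layer* (the outer closed circle of [10]). Its members beat all other agents on every arm of $X$.

**Definition 1.** *Let $C$ be the top layer of $G(A,X)$. Repeatedly replace $C$ by the top layer of $G(C,Y)$, where $Y$ is the set of arms used by $\mathrm{opt}(C,X)$, until $C$ stops shrinking. The result is the first* cell *$C_1$. Removing it and its arms, and continuing, gives the cells $C_2,C_3,\dots$*

By Lemma 1(b), the surviving agents keep their arms at every replacement. Hence each cell is strongly connected through its own arms, and beats all later cells on each of those arms.

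The *position* of an agent is her rank on arm 1 among the present agents. We often name agents by position.

**Definition 2.** *A* plan *for agents $1,\dots,m$ consists of a matching $\mu$, a set of* boundaries *in $\{0,\dots,m\}$ containing $0$ and $m$, and a* link *$(b_t,a_t,k_t)$ for every non-boundary $t$. Consecutive boundaries $t'<t''$ enclose a* segment *$Q=\{t'+1,\dots,t''\}$. Every segment must satisfy:*

- **(P1)** *On $Q$, $\mu$ is the optimal stable matching of $Q$ to the arms not used by earlier segments.*
- **(P2)** *Each agent of $Q$ beats all agents of later segments on her own arm.*
- **(P3)** *For $t'<t<t''$, we have $a_t,b_t\in Q$, $a_t\le t<b_t$, $k_t\in\mu(Q)$, and $b_t$ beats $a_t$ on $k_t$.*

By Lemma 1(a), the matching of a plan is the optimal stable matching. An agent's *part* of a plan consists of her position and her arm, together with $t$, $k_t$ and her roles for each link in which she is $a_t$, $b_t$ or the holder of $k_t$.

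We now define the *canonical plan* of agents $n+1,\dots,m$ on an arm set $X$. Form their cells and match each cell to its arms. Declare $t$ a boundary if $\{n+1,\dots,t\}=C_1\cup\dots\cup C_q$ for some $q\ge0$. For any other $t$, let $C_p$ be the first cell with a member after $t$.

- Suppose $C_p$ also has a member at or before $t$. Strong connectivity gives a link across $t$ inside $C_p$, on one of its arms. Take the lexicographically first.
- Otherwise, since $t$ is not a boundary, some later cell has a member at or before $t$. Let $a_t$ be the first member of the first such cell, let $b_t$ be the first member of $C_p$, and let $k_t=\mu(b_t)$.

Segments are unions of consecutive cells, which gives (P2) and, by Lemma 1, (P1). The cell of $a_t$ is never earlier than that of $b_t$, while $a_t\le t<b_t$. So both lie in one segment, which gives (P3).

Two further properties follow directly from the construction.

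- **(C1)** An agent's part is determined by her own cell and the earlier cells.
- **(C2)** Removing the first few segments and their arms leaves the canonical plan of the remaining agents.

### 2.3 Synchronization Phase

An agent waiting in line 1 starts a period as soon as one of the following holds within her current wait.

1. Her last three outcomes were win, collision, win.
2. She has won $L$ consecutive rounds. She then becomes a *root*.
3. She is a root and has won three rounds.

She ceases to be a root whenever she collides on arm 1.

**Lemma 2.** *Suppose the population is nonempty and fixed from round $t_0$ on. As long as this lasts, agent 1 is the only root from round $t_0+3L$ on, and she starts a period every $L$ rounds. If she starts one at $\tau\ge t_0+6L$, then agent $i$ starts one at $\tau+8(i-1)$.*

*Proof.* Two present agents $x\succ_1y$ cannot both be roots. The winning streaks that last made them roots would be disjoint. By (A1), $y$ would collide on arm 1 during the later streak, which either breaks her streak or ends her status. Agent 1 never collides on arm 1, so she is a root by $t_0+3L$. Rule 3 then gives her period $L$.

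After that, other agents start only by rule 1. By (A2), the isolated collision is the pulse of a higher agent, so the start comes exactly 8 rounds after that agent's start. Following such starts back, every start of agent $i$ after $t_0+4L$ comes at most $8(i-1)$ rounds after a start of the root.

Hence the last start of agent $i$ before $\tau$, if any, is at most $\tau-L+8(i-1)$. She is therefore waiting by round $\tau+8(i-1)-2$. Assume inductively that agents $1,\dots,i-1$ start as claimed. The pulse of an agent $j\le i-2$ is hidden from $i$, because agent $j+1$ is on arm 1 in the three rounds around it. In the three rounds around the pulse of agent $i-1$, no other higher agent pulls arm 1. So agent $i$ starts at $\tau+8(i-1)$. □

An interval $(\tau,\tau+L]$ is a *regular period* if the root starts at $\tau$, $\tau+2L\le T$, and $(\tau-6L,\tau+2L]$ contains no change. By Lemma 2, all but $O(SL)$ rounds with a nonempty market lie in regular periods. Also, any $12L$ consecutive rounds with a nonempty market and no change contain two consecutive regular periods.

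### 2.4 Check Phase

At the start of her period, an agent is *unflagged* if, throughout the last $BL$ rounds, she

- has been present and has stored one and the same part,
- has started periods exactly every $L$ rounds, and
- has not been *hit*, as defined below.

Otherwise she is *flagged*. Flagged agents begin the check *alarmed*. A root also tosses a coin and begins alarmed on heads, which has probability $1/B$. Agents who are not alarmed are *calm*.

The phase is divided into steps of four beats. In a regular period, local times differ by multiples of 8, so the beats of all agents are aligned. An alarmed agent pulls arm 2 in beat 3 of every step, and arm 1 in the other beats.

A calm agent with stored position $i$ regards the step following local time $16K+8(K-t)-8(i-1)$ as *step $t$*, for $t=K,\dots,1$. Agents whose stored positions are correct agree on these steps. A calm agent pulls her home arm, except for the following duties in step $t$.

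1. **Beat 1.** Agent $b_t$ pulls arm 1 and becomes alarmed if she collides.
2. **Link beat.** This is beat 2 if $k_t\ne1$, and beat 3 if $k_t=1$. Agents $a_t$ and $b_t$, if calm, pull $k_t$. Agent $a_t$ becomes alarmed if she does *not* collide.
3. **Making room.** In beat 2, the holders of arm 1 and of $k_t$ pull arm 1, unless duty 2 applies to them in that beat.
4. **Beat 4.** Agent $t$ pulls arm 1 and becomes alarmed if she collides.

If all calm agents follow one plan with correct positions, only $a_t$ and $b_t$ can be on $k_t$ in the link beat. In beats 1 and 4, only alarmed agents and the designated listener are on arm 1.

Agents who remain calm are *sleepers*, and the others are *active*. A sleeper is *hit* if she collides at a local time in $(66K,L/2]$.

**Lemma 3.** *Consider a regular period.*

*(a) If the root begins alarmed, all agents are active.*

*(b) Otherwise, let $\Pi$ be a plan, possibly for an earlier population. Suppose every unflagged agent belongs to $\Pi$, has the same position as in $\Pi$, and stores her part of $\Pi$. Let $1,\dots,n$ be the longest prefix of unflagged agents, and let $t^*$ be the largest boundary with $t^*\le n$. Then the sleepers are exactly $1,\dots,t^*$.*

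*Proof.* (a) Whatever position a calm agent stores, her own step lies in the root's local interval $(8K,32K]$. She collides with the root in its beat 4.

(b) The $K$ steps occupy the root's local interval $(16K,24K]$, which lies inside every agent's check phase. If there is an agent $n+1$, she is flagged. Every later calm agent then collides when she listens on arm 1, so she never serves as a sender $b_t$ and ends up alarmed.

We show that agent $t$ is alarmed after step $t$, for $t=n,\dots,t^*+1$ in turn. Such a $t$ is not a boundary. Its sender stays off $k_t$ in each of the possible cases:

- she has left, or is flagged;
- she is unflagged and after $n$, as just discussed;
- she lies in $\{t+1,\dots,n\}$, so she is the alarmed agent $t+1$ or collides with that agent in beat 1.

Hence $a_t$ is alarmed after the link beat. Agent $t$ either is $a_t$ or collides with her in beat 4.

Finally, consider the first of the agents $1,\dots,t^*$ to become alarmed. She cannot have collided when listening on arm 1, since no higher agent was alarmed. She cannot have missed a link collision, since by (P3) her sender is also among $1,\dots,t^*$ and was calm. So there is no such agent. □

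### 2.5 Planning Phase

We describe the phase for the case where the sleepers form a prefix. An agent who obtains an invalid index, an empty arm set or a malformed message erases her part and pulls arm 2 until $s=L-3$.

**Common time.** Active agents wait on arm 2 and move to arm 1 at local time $40K+1$. An agent who wins at once sets $j=1$ and stays until local time $48K$. Any other stays until her second win, giving up at $50K$. Each then returns to arm 2.

The $j$-th active agent, for $j\ge2$, first wins at her local time $48K-6j+5$, and so learns $j$. Adding $8(j-1)$ to her local time gives a time common to all active agents.

**Blocks.** From common time $66K$, the active agents run blocks of $B$ rounds, as long as a block can end by common time $L-16K$. A block consists of *moves*, in which an agent pulls an arm or idles. A move takes two beats:

- in the first, idle agents pull arm 1 and the others pull their chosen arms;
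- in the second, those who chose arm 1 pull it and everyone else pulls arm 2.

Outcomes on arm 1 are read in the second beat, and all others in the first. If $i$ beats $j$ on $k$, she can send $j$ a bit in one move: $j$ pulls $k$, and $i$ pulls $k$ or idles.

Each agent keeps a confidence interval for each arm. It is the intersection of $[0,1]$ and all intervals $\hat u\pm\sqrt{3\log T/n}$ obtained so far, where $\hat u$ is the mean of her first $n$ samples. Let $\mathcal E$ be the event that all these intervals contain the true means. There are at most $KT$ agents, so Hoeffding's inequality gives $\Pr[\neg\mathcal E]\le2K^2T^{-4}\le2T^{-2}$.

A block has four stages.

*(i) Probe.* For each arm, over $K$ moves, every agent pulls it until she wins and then idles. She learns the set $X$ of arms that she can win, and her rank on each. In the first block she takes $K-|X|+j$ as her position. For this block, agents are *numbered* by their rank on the first arm $x$ of $X$.

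*(ii) Explore.* For half of the block, agents cycle through $X$, shifted by their numbers. Each gets $\Omega(B/K)$ samples of every arm in $X$.

*(iii) Exchange.* An agent's *record* contains her position, her ranks, and the order of the endpoints of her intervals. It has $O(K\log K)$ bits. First, each agent sends her record on $x$ to every agent with a larger number.

Now fix a number $t$. If none of the first $t$ agents has a rank worse than $t$ on $X$, they beat all the others on $X$, and we call $t$ *closed*. Otherwise, let $a\le t$ be the first agent with such a rank, and let $k$ be the first arm on which she has it. At least $t$ agents beat $a$ on $k$, so one of them has a number above $t$. Let $b$ be the first such agent. Each of $a$, $t$ and $b$ can recognize her role from the records she holds.

For $t=K-1,\dots,1$ in turn, if $t$ is not closed, all known records are forwarded along $t+1\to b\to a\to t$. The middle hop uses $k$ and the others use $x$. Afterwards, each agent knows all records up to the first closed number at or after her own. The stage takes $O(K^3\log K)$ rounds, which determines $B$.

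*(iv) Release.* The agents extract cells in order, using the empirical preferences. A cell is *released* if all earlier cells are, and every member of the top layer from which it is extracted has pairwise disjoint intervals on the remaining arms.

A released agent stores her part of the canonical plan and pulls her arm until $s=L-3$. The others remember the released cells and run the next block. An agent not released in the last block erases her part and pulls arm 2.

**Lemma 4.** *Assume $\mathcal E$. Consider a regular period in which the sleepers form a prefix and store distinct arms. A sleeper is hit if and only if some active agent beats her on her arm. If nobody is hit, every released agent stores her part of the canonical plan of the active agents on the arms not held by sleepers.*

*Proof.* The computation of common time ends before the root's local time $58K$, and sleepers avoid arm 1 during it. So it succeeds. Every active agent pulls every arm in the first probe, which lies in every sleeper's interval $(66K,L/2]$. In that interval the other sleepers are on their own arms. This proves the first claim.

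If nobody is hit, all active agents find the same set $X$, namely the arms not held by sleepers. Their positions are therefore correct. The top layer of the remaining agents never extends past a closed number that still has remaining agents at or before it. So each agent holds the records needed to extract and test all cells up to her own.

On $\mathcal E$, the release test ensures that the preferences used are the true ones. By (C1), each released agent can compute her part. Released cells beat all remaining agents on their arms, so the same reasoning applies to the next block. □

### 2.6 Regret Analysis

**Theorem 1.** *Let $\Gamma=K\log T/\Delta^2+K^6\log^2K$. If every agent runs ML-Watch with the same integer $L\ge4B$, then on every instance fixed in advance with at most $S$ changes,*

$$D(T)=O\Big(\frac{KT}{L}+SL+S\Gamma\Big),\qquad Reg(T)=O\Big(\frac{KT}{L}+KSL+KS\Gamma\Big).$$

*In particular:*

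- *$L=\max\{4B,\lceil\sqrt{T/S}\rceil\}$ gives $Reg(T)=O(K\sqrt{ST}+KS\Gamma)$;*
- *$L=\max\{4B,\lceil\sqrt{KT/S}\rceil\}$ gives $D(T)=O(\sqrt{KST}+S\Gamma)$.*

We may assume $L\le T$, since otherwise the bounds are trivial. Call a regular period *sound with plan $\Pi$* if

- $\Pi$ is a plan for the present agents,
- the sleepers are the agents up to some boundary and store their parts of $\Pi$, and
- the rest of $\Pi$ is canonical.

By (P2) and Lemma 4, on $\mathcal E$ nobody is hit in a sound period, and every agent ends it with her part of $\Pi$ or with nothing.

**Lemma 5.** *On $\mathcal E$, the following hold.*

*(a) A regular period whose root begins alarmed is sound.*

*(b) A regular period directly following a sound period is sound.*

*(c) If two consecutive regular periods both start within $(B-1)L$ rounds after the start of a sound period, one of them is sound.*

*Proof.* Part (a) follows from Lemma 3(a), using the canonical plan of all agents.

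Let $P$ be sound with plan $\Pi$. Let $P'$ be a regular period starting at most $(B-1)L$ rounds later, whose root begins calm. Every agent unflagged in $P'$ was present in $P$, stores her part of $\Pi$, and has kept her starting time modulo $L$. Becoming a root breaks this rhythm, so both periods have the same root. By Lemma 2, every unflagged agent has kept her position.

Lemma 3(b) now shows that the sleepers of $P'$ are the first few segments of $\Pi$. If no active agent beats a sleeper on the sleeper's arm, these segments followed by the canonical plan of the rest form a plan, and $P'$ is sound. When the population is unchanged, this condition is (P2). That proves (b).

For (c), suppose the first period $P'$ is not sound, and the root of the second period $P''$ begins calm. By Lemma 4, every sleeper of $P'$ who is beaten on her arm by an active agent is hit, and there is at least one. These agents are flagged in $P''$. So the sleepers of $P''$ are first segments of $\Pi$ that precede them all.

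These sleepers also slept in $P'$ and were not hit. Hence no agent active in $P'$ beats them on their arms. Every other agent active in $P''$ belongs to a later segment of $\Pi$, so (P2) applies to her. Thus $P''$ is sound. □

**Lemma 6.** *The expected number of rounds with a nonempty market outside sound periods is $O(SL)$.*

*Proof.* It suffices to show that $O(S)$ regular periods are unsound in expectation. An *anchor* is time 0, a round with an empty market, or the start of a sound period. A regular period is *late* if the $(B-2)L$ rounds before its start contain no anchor.

Work first on $\mathcal E$. Regular periods form at most $S$ consecutive runs. By Lemma 5(b), the unsound periods of a run form a prefix of it. Consider one that is not late. Its most recent anchor is a sound period, since otherwise its root would be new and flagged. By Lemma 5(c), it is the last unsound period of its run. So there are at most $S$ such periods.

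Next consider a late period whose coin shows heads. It is sound. The $(B-2)L$ rounds after the preceding anchor contain no anchor, so by Lemma 5 they contain no two consecutive regular periods. They therefore contain at least $\lfloor(B-2)/12\rfloor\ge B/24$ changes. These stretches are disjoint for different such periods. Hence, on $\mathcal E$, at most $24S/B$ late periods show heads.

Because the instance is fixed in advance, whether a period is regular and late is determined before its coin is tossed. Therefore

$$\mathbb E[\#\text{late}]=B\,\mathbb E[\#\text{late with heads}]\le24S+BT\Pr[\neg\mathcal E]=O(S).$$

The event $\neg\mathcal E$ contributes only $O(1)$ further rounds in expectation. □

**Lemma 7.** *On $\mathcal E$, a run of consecutive sound periods contains $O(B+K\log T/(B\Delta^2))$ blocks, plus one for each coin showing heads.*

*Proof.* Split the run just before its first heads, and treat the two pieces separately. Let $\Pi$ be the plan of the first period of a piece. In the first piece, sleepers remain sleepers by Lemma 3(b). In the second, $\Pi$ is canonical for all agents. In both cases, (C2) shows that all periods of the piece have plan $\Pi$.

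Call a block *failing* if it leaves someone unreleased. Intervals only shrink, so a cell that passes its release test once always passes it. Hence the first unreleased cell never moves backward from one failing block to the next.

Consider the agents and arms that remain after the last failing block. All these agents explored all these arms in every failing block. More than $48\log T/\Delta^2$ samples of each arm would make their intervals disjoint. So the number of failing blocks is $F=O(1+K\log T/(B\Delta^2))$.

Once a period releases everybody, no later block of the piece fails. Thus no stored part changes after the first $F+1$ periods. After another $B+1$ periods, nobody is flagged, and agents are active only on heads. Each period has at most one block that does not fail, which gives the count. □

*Proof of Theorem 1.* A round has regret at most $K$, and expected regret zero if everyone pulls her optimal stable arm. By Lemma 6, rounds outside sound periods contribute $O(SL)$ to $D(T)$ and $O(KSL)$ to $Reg(T)$. The event $\neg\mathcal E$ contributes $O(1)$ to each.

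In a sound period with $r\ge1$ blocks, all but $O(rB)$ rounds are spent on the optimal stable matching. Indeed, either everybody is released after $r$ blocks, or the blocks fill all but $O(B)$ rounds of the period. At most $T/(LB)$ regular periods show heads in expectation. By Lemma 7, sound periods with active agents contribute

$$O\big(SB^2+SK\log T/\Delta^2+T/L\big)=O(S\Gamma+T/L)$$

to $D(T)$, and at most $K$ times as much to $Reg(T)$.

Finally, consider a sound period in which everybody sleeps. An agent leaves her arm for $O(1)$ rounds to wait, pulse and listen. Each link causes $O(1)$ further such pulls, and the holder of arm 1 makes $O(K)$. That is $O(K)$ pulls in all. Each takes the optimal stable arm from at most two agents: the puller and one whom she displaces. These periods contribute $O(KT/L)$ to both measures. □

## 3 Lower Bounds

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $S\ge2$ and $T\ge KS$. For every algorithm, there are instances with at most $S$ changes, deterministic rewards and $\Delta\ge1/(10K)$ such that*

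*(a) on one of them, $D(T)\ge c\sqrt{KST}$;*

*(b) on another, $Reg(T)\ge cK\sqrt{ST}$.*

*This holds even if agents know $S$, $T$, all utilities and all rankings, and share a clock and random bits. In (a), each change after round 1 involves one agent. In (b), it involves $\lfloor K/2\rfloor$ agents.*

*Proof.* Use $E=\lfloor S/2\rfloor$ epochs of length $H=2\lfloor T/(2E)\rfloor\ge K$. Some agents are permanent. The others are *visitors*, of whom fresh copies arrive in each epoch. Visitors are present in the rounds of the epoch before $\sigma$, where $\sigma$ is independent and uniform on $\{1,\dots,H\}$. Unspecified utilities of an agent are distinct multiples of $1/(10K)$ in $[0,0.1]$.

Fix an epoch, the history before it, and all random bits. The *reference execution* is the one in which the visitors stay. The actual execution agrees with it before round $\sigma$.

Both parts use the same count. Mark $N$ of the first $H/2$ rounds, and cut these rounds into pieces after every $h$-th mark, where $h\le H$. There are at most $N/h+1$ pieces. By Cauchy–Schwarz, the number of pairs $\sigma\le t$ of unmarked rounds in a common piece is at least $(H/2-N)^2/(2(N/h+1))$.

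Suppose each mark costs one unit when $\sigma>H/2$, and each such pair costs one unit in round $t$ when the departure is at $\sigma$. Then the expected cost is at least

$$\frac N2+\frac{(H/2-N)^2}{2H(N/h+1)}\ \ge\ \frac{\sqrt{hH}}{40}.\tag{1}$$

The first term suffices if $N\ge\sqrt{hH}/4$. Otherwise $N\le H/4$ and $N/h+1\le\frac54\sqrt{H/h}$, and the second term suffices.

**(a)** Take agents $g_1,\dots,g_K$, of whom $g_1$ is the visitor. Every arm ranks them $g_K\succ\dots\succ g_1$, except that arm $i<K$ swaps $g_i$ and $g_{i+1}$. The favorite arm of $g_1$ is arm 1, with utility $0.9$. For $i\ge2$, agent $g_i$ has utility $0.9$ for arm $i-1$ and $0.5$ for arm $i$. The optimal stable arm of $g_i$ is $i$ while the visitor is present, and $i-1$ afterwards.

Mark the mismatched rounds of the reference execution and set $h=K-1$. After the departure, we maintain an index $f$, initially 1, such that all $g_i$ with $i>f$ have their reference histories.

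- In an unmarked round, each such $g_i$ pulls arm $i$ and wins, because $g_1,\dots,g_f$ are below her there. So $f$ need not change.
- In a marked round, every $g_i$ with $i\ge f+2$ gets her reference feedback, because she beats $g_1,\dots,g_f$ on every arm. So $f$ need only increase by one.

For a counted pair $\sigma\le t$, at most $K-2$ marks lie between them. Hence $g_K$ still pulls arm $K$ in round $t$, which is a mismatch. By (1), each epoch costs $\Omega(\sqrt{KH})$, and the total is $\Omega(\sqrt{KST})$.

**(b)** Take $\lfloor K/2\rfloor$ groups, each with a visitor $p$, a permanent agent $q$, and its own two arms $x,y$. Let $u_{px}=u_{qx}=0.9$ and $u_{qy}=0.5$. Agent $p$ is first on $x$, and $q$ is first on $y$.

After the visitors leave, every agent's optimal stable arm is her favorite. A round then has regret at least $0.4$ times the number of agents $q$ who pull their arm $y$.

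While the visitors are present, the benchmark is $1.4$ per group. Deduct $0.6$ from the reward of the winner of each arm $x$. A visitor then nets at most $0.3$. An agent $q$ nets $0.5$ on her arm $y$ and at most $0.3$ elsewhere. So a round has regret at least $0.2$ times the number of agents $q$ who do not pull their arm $y$.

Fix $q$, mark the reference rounds in which she does not pull $y$, and set $h=1$. She always wins on $y$, so after the departure she keeps her reference history until the next mark. Thus (1) applies with a unit cost of $0.2$. Summing over groups and epochs gives $\Omega(KE\sqrt H)=\Omega(K\sqrt{ST})$.

In both parts all rounds have nonnegative cost, and some fixed choice of departure times attains the average. □

## 4 Further Discussion on Possible Improvements

**Unknown turnover.** The optimal tuning needs a bound on $S$. With $T$ alone, $L=\max\{4B,\lceil\sqrt T\rceil\}$ gives regret $O(KS\sqrt T+KS\Gamma)$, whose leading term is optimal for constant $S$. We do not know whether one algorithm attains the optimal rate for all $S$. The usual remedy of shortening the period after each change is unavailable, since the root may never hear of changes below her.

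**The additive term.** The learning cost per change has the same order as the whole leading term of ML-ETC with $K$ agents. We have not optimized the term $K^6\log^2K$, which comes from repeating a full block in each of $B$ periods.

**Adaptive changes.** Lemma 6 uses that the presence intervals are fixed in advance. An adversary who sees the root's coin could disturb every restart, and our analysis does not cover that case.

## References

[1] B. Awerbuch, B. Patt-Shamir and G. Varghese. Self-stabilization by local checking and correction. *FOCS*, 1991.

[2] E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

[3] J. Chen, M. Gao and Z. Zhang. Decentralized dynamic stable matching. arXiv:2610.41912, 2026.

[4] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962. For arbitrary proposal orders, see D. Gusfield and R. W. Irving, *The Stable Marriage Problem*, MIT Press, 1989.

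[5] A. Ghosh, A. Sankararaman, K. Ramchandran, T. Javidi and A. Mazumdar. Competing bandits in non-stationary matching markets. *IEEE Transactions on Information Theory*, 2024.

[6] A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

[7] F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.

[8] L. T. Liu, H. Mania and M. I. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.

[9] J. Rosenski, O. Shamir and L. Szlak. Multi-player bandits: a musical chairs approach. *ICML*, 2016.

[10] Y. Zhang, S. Wang and Z. Fang. Matching in multi-arm bandit with collision. *NeurIPS*, 2022.
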